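# Hedging Against an Unbounded Number of Disruptions: Bounds on the Sampling Exponent of Convex Recourse Models

Claude

*Autonomous unpublished manuscript*

We study a convex system that is replanned after each of a sequence of disruptions, whose times and magnitudes are random and may be dependent. The number of disruptions is unbounded, but the probability of a further one is always at most $q<1$. We assume a conditional simulator and the existence of a policy that never fails. We construct a stratified scenario tree with at most $M$ nodes on average. A policy computed from such trees by convex programming fails with probability at most $M^{-b}$, where $b>0$ solves an explicit equation in the waiting-time distribution and the state dimensions. With a constant waiting time and a state of dimension $n$, the equation is $qn^b=1-b$. In that case, for $n\ge3$, the exponent is nearly optimal in the worst case among methods that use the simulator as a black box. No tree of prespecified shape beats the exponent obtained by replacing $n$ with $n-2$, and no adaptive method beats the one obtained by also replacing $q$ with $0.88q$.

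Key words: programming, stochastic: probabilistic constraints, multistage; simulation; sample complexity

---

## 1. Introduction

A system that survives one storm, outage or demand surge may be struck again. A plan should therefore be judged by its cost and by the probability that some disruption, first or later, leaves no feasible response.

Rengarajan, Dimitrov and Morton (2013) approximate such a bicriteria problem by constraint sampling. Suppose a single disruption occurs in period $t$ with probability $p_t$ and involves $n_t$ variables. They show that $M$ samples, stratified by period, bound the expected probability of violation by about $V/M$, where

$$V=\Big(\sum_t (p_tn_t)^{1/2}\Big)^2. \tag{1}$$

They extend the analysis to several disruptions, with all decisions fixed in advance, and note that the sample size confines their method to two or three.

We remove the limit on the number of disruptions, and we let the operator replan after each one. The sampled program then lives on a tree. If each disruption has a successor with probability $q$, a risk of $\epsilon$ calls for a depth of about $\log(1/\epsilon)/\log(1/q)$. Giving every node on the order of $1/\epsilon$ children produces $\epsilon^{-\Theta(\log(1/\epsilon))}$ nodes. We ask whether polynomially many suffice, and with what exponent.

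> **Example 1.** A firm sells a perishable good during a season of at most $T$ periods. The season continues into each new period with probability $\varrho<1$, and that period brings a demand surge with probability $\lambda$. Surges are bounded and may depend on earlier surges. After each one the firm revises its production plan. The new plan inherits three numbers from the old: stock in storage, stock on the shelf and unspent funds. The firm fails if it cannot meet demand with its funds, and it weighs the initial funds against the probability of failure.

### 1.1. Related Work

Calafiore and Campi (2005) bound the expected risk of a sampled convex program by counting support constraints, and Campi and Garatti (2008) find the sharp tail bound. The stratified analysis of Rengarajan et al. (2013) is our starting point. Schildbach et al. (2013) and Garatti et al. (2026) also treat separately sampled groups of constraints. In these papers, later decisions do not have to hedge against further uncertainty.

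For multistage problems, Vayanos et al. (2012) combine constraint sampling with parametric decision rules. Maggioni et al. (2016) sample whole paths and attach recourse variables to each. When the paths share no history, those variables can anticipate the future. Liu (2020) gives feasibility bounds on scenario trees under stagewise independence and a chain condition on the constraints. Maggioni et al. (2025) analyze sampled trees for robust programs with a fixed number of stages. These trees multiply their branching numbers across stages, as do those used for expected cost (Shapiro and Nemirovski 2005). Şen et al. (2026) avoid such growth in the accuracy exponent for nested expectations of fixed depth.

For discounted Markov decision processes with a simulator and an arbitrary state space, sparse sampling (Kearns et al. 2002) has the quasi-polynomial size described above. Grill et al. (2019) obtain a polynomial bound under entropy regularization. We know of no earlier polynomial bound for the probability of failure with unrestricted convex recourse, dependent data and an unbounded number of stages.

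Several of our tools are borrowed. Spreading effort over many scales is the idea behind universal restart strategies (Luby et al. 1993) and randomized multilevel estimation (Rhee and Glynn 2015). Our lower bounds use threshold secret sharing (Shamir 1979), the threshold of priority sampling (Duffield et al. 2007), and a Ramsey argument that hides everything about a set of numbers except their order (Moran et al. 1985, Gravin et al. 2023).

### 1.2. Main Contributions

Our results assume compact convex constraints, a conditional simulator, and a policy that never fails. That policy need not be known.

1. We give a stratified tree of expected size at most $M$, and a policy with risk at most $M^{-b}$. The only further requirement is $\sum_t p_t(n_t/\alpha_t)^b\le 1-b$, where $\alpha_t$ is the share of the budget given to waiting time $t$. The number of disruptions does not appear.

2. We optimize the allocation in this bound. The resulting exponent is positive whenever $\sum_tp_t<1$, and it is at least $1-V$. Thus the constant (1) of the single-disruption model bounds the loss in the *exponent* when disruptions recur.

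3. For a constant waiting time and state dimension $n\ge3$, we prove that the exponent is optimal among trees of prespecified shape, up to replacing $n$ by $n-2$.

4. In the same setting, we prove nearly the same bound for every black-box method, however it adapts its sampling and whatever it computes. In particular, the rate $1/M$ is unattainable for every $q>0$. Both lower bounds have versions for general waiting times, with larger gaps.

Section 2 formulates the model and the sampled tree. Section 3 gives the policy and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the supplement that follows the references.

## 2. A Model with Repeated Disruptions

### 2.1. Formulation and Assumptions

A *history* $s$ lists the times and magnitudes of the disruptions so far, and $s_0$ is the empty history. At history $s$, the operator inherits a state $y$ and selects a *plan* $x=(x_0,x_1,\dots,x_T)$ with

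$$(y,x)\in C(s).$$

Here $x_t\in\mathbb R^{n_t}$, with $n_t\ge1$, is the state passed on if the next disruption comes $t$ periods later. The vector $x_0$ holds all other variables and may have any finite dimension. The set $C(s)$ contains the dynamics and any other constraints that couple the periods. At $s_0$ there is no inherited state.

The next disruption comes after $t$ periods with probability $p_t(s)$, in which case the new history has distribution $P_t(s,\cdot)$. With the remaining probability there are no more disruptions. These distributions do not depend on the decisions, and we can sample from each $P_t(s,\cdot)$.

A policy selects plans using the information revealed so far, and it may randomize. It *fails* if it reaches a history and state at which no plan is available. With $h$ a continuous convex function of the first plan, the bicriteria problem is

$$\mathcal{BP}:\qquad \operatorname*{vmin}_{\text{policies}}\ \big[\,h(x),\ \mathbb P(\text{failure})\,\big].$$

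Recourse costs can be charged to a budget carried in the state, as in Example 1.

**Assumption 1.** Every set $C(s)$ is compact and convex.

**Assumption 2.** Some policy is feasible at every history.

Assumption 2 takes the place of the usual requirement that sampled programs be feasible. Where $p_t(s)=0$, any $P_t(s,\cdot)$ consistent with it may be used. All data are taken to be measurable.

### 2.2. A Convex Approximation on a Sampled Tree

Let $\mathcal T$ be a finite tree of histories with root $o$ at $s_0$. A node $c$ has history $s_c$ and last waiting time $t(c)$. The sampled program is

$$
\begin{aligned}
\mathcal{RP}(\mathcal T):\qquad \min\quad & h(x^o)\\
\text{s.t.}\quad & x^o\in C(s_0),\\
& (x^v_{t(c)},x^c)\in C(s_c)\quad\text{for every node } v \text{ and child } c \text{ of } v .
\end{aligned}
$$

We choose the shape of the tree at random. Fix $b\in(0,1)$ and shares $\alpha_t>0$ with $\sum_t\alpha_t=1$, and put $a_t=\alpha_t/n_t$.

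The *weighted tree* at history $s$ has a root of weight one. For each node $v$ and each $t$, take an independent Poisson process of *ratios* with intensity

$$(1-b)\,n_t\,a_t^{\,b}\,r^{-1-b}\,dr,\qquad 0<r<a_t. \tag{2}$$

Each ratio $r$ creates a child. Its weight is $r$ times that of $v$, and its history is drawn independently from $P_t(s_v,\cdot)$. The ratios of period $t$ sum to $\alpha_t$ on average.

For $M\ge1$, let $\mathcal T_M(s)$ consist of the root and the nodes of weight greater than $1/M$. Only these nodes are generated. The tree examines a few disruptions in depth and many others briefly.

## 3. Stratified Sampling with Recourse

### 3.1. A Polynomial Bound

After an actual disruption, a freshly sampled program may be infeasible. Our policy then drops nodes, lightest first, until feasibility is restored.

For a child $c$ of the root, let $K_c(\theta)$ be the set of inherited states from which all nodes of weight greater than $\theta$ in the subtree of $c$ can be given feasible plans. This is the whole space if there are no such nodes. Define $K_c^-(\theta)$ likewise for weights at least $\theta$. These sets are closed and convex, and they are nonempty by Assumption 2.

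**Algorithm 1**

Input: history $s$, state $y$ and budget $M$.

Step 1. If $M<1$ or no plan is available, stop. We count either event as a failure.

Step 2. Draw $\mathcal T_M(s)$. Find the least $\theta\ge1/M$ for which some available plan has $x_{t(c)}\in K_c(\theta)$ for every child $c$ of the root.

Step 3. Among these plans, minimize the following in lexicographic order:

- $\max_c\operatorname{dist}\big(x_{t(c)},K_c^-(\theta)\big)$, if $\theta>1/M$;
- the cost $h(x)$, if $s=s_0$;
- the two-norm of $x$.

Step 4. Implement $x$. If a disruption comes after $t$ periods, repeat with the new history, the state $x_t$ and the budget $a_tM$. $\square$

Step 2 is a bisection over the node weights, with one convex feasibility problem per trial. Step 3 consists of convex programs of size linear in the tree.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\sum_{t=1}^T p_t(s)\Big(\frac{n_t}{\alpha_t}\Big)^{b}\le 1-b\qquad\text{for every history } s. \tag{3}$$

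*Start Algorithm 1 at $s_0$ with budget $M\ge1$. Then:*

*(i) The first plan solves $\mathcal{RP}(\mathcal T_M(s_0))$. It costs no more than any policy that is feasible at every history.*

*(ii) The first tree has at most $M$ nodes on average. All trees drawn during the run together have at most $M/b$ nodes on average.*

*(iii) The probability of failure, over both the samples and the actual disruptions, is at most $M^{-b}$.*

The proof follows the quantity $\theta^b$ from one disruption to the next. It starts at $M^{-b}$, and a failure corresponds to a value of at least one. Under (2), a count of support constraints shows that a disruption after $t$ periods multiplies its mean by at most $(n_t/\alpha_t)^b/(1-b)$. Condition (3) therefore keeps the mean from growing.

### 3.2. Optimal Allocation

Suppose $p_t(s)\le p_t$ for all $s$, where $p_t>0$ and $q=\sum_tp_t<1$. Define

$$\Psi(b)=\Big(\sum_{t=1}^T (p_tn_t^b)^{1/(1+b)}\Big)^{1+b}. \tag{4}$$

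For $0<q<1$ and $n\ge1$, let $\beta(q,n)$ be the unique root in $(0,1)$ of

$$q\,n^{\beta}=1-\beta. \tag{5}$$

**Corollary 2.** *The equation $\Psi(b)=1-b$ has a unique root $b^*\in(0,1)$. Condition (3) holds with $b=b^*$ and*

$$\alpha_t\propto(p_tn_t^{b^*})^{1/(1+b^*)}.$$

*Under Assumptions 1 and 2, a budget of $\epsilon^{-1/b^*}$ thus gives risk at most $\epsilon$. Moreover, $b^*\ge\beta(q,V/q)\ge1-V$. If $T=1$ and $n_1=n$, then $b^*=\beta(q,n)$.*

When all the $p_t$ are scaled toward zero, $b^*$ tends to one and the allocation tends to the square-root rule of Rengarajan et al. The case $T=1$ is that of a constant waiting time. It includes infinite-horizon convex control with new randomness in every period and with failures discounted by the factor $q$.

> **Example 1 (continued).** Here $n_t=3$, and we may take $p_t=\lambda\varrho^t(1-\lambda)^{t-1}$. Then $q\le\varrho$ and $V\le3\lambda\varrho/(1-\varrho^{1/2})^2$. The exponent is bounded away from zero uniformly in $T$, although a surge can occur in every period.

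Part (i) of Theorem 1 compares our cost with the zero-risk end of the efficient frontier. A comparison at positive risk also holds.

**Proposition 3.** *In the setting of Corollary 2, suppose $p_t(s)=p_t$ for all $s$. If some policy has first-plan cost at most $z$ and risk $\epsilon'$, then the first plan of Algorithm 1 costs at most $z$ with probability at least $1-\epsilon'M^{1+b^*}$.*

## 4. Limits on Sampling Strategies

### 4.1. Lower Bounds

Fix $n$ and $p=(p_1,\dots,p_T)$ with $0<q=\sum_tp_t<1$. Consider all models that satisfy Assumptions 1 and 2 with $n_t=n$ and $p_t(s)=p_t$.

A *black-box method* is given $C(s_0)$. It repeatedly names a node already generated, with history $s$, and a period $t$. The simulator draws a child $s'$ from $P_t(s,\cdot)$ and reports $C(s')$. The method has no other access to the histories. Finally, it returns a first plan $x$.

The method has budget $M$ if it makes at most $M$ requests on average in every model. It is *prespecified* if its requests, which may be random, do not depend on the answers. The first stage of Algorithm 1 is a prespecified method.

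Let $R(x)$ be the infimum of the risk over all policies that start with $x$. We thus charge the method only for its first plan, and grant it full knowledge of the model afterward.

**Theorem 4.** *Let $k\le T$ be a positive integer with $\kappa=kn-2\ge1$. Let $\tau$ be the sum of all but the $k-1$ largest $p_t$, and let $b\in(0,1)$.*

*(a) If $\tau\kappa^b>1-b$, there is a constant $c>0$ such that every prespecified method with budget $M\ge1$ has $\mathbb E R(x)\ge cM^{-b}$ in some model.*

*(b) If $\tau\kappa^b\,\Gamma(1-b)>1$, the same holds for every black-box method.*

*The constant depends only on $n,p,k$ and $b$. The models have polyhedral constraints and zero cost.*

In the hard models, each node holds a list of hidden constraints on its inherited state. Its children hold shares of this list, and shares from $\kappa$ children reveal almost nothing. The shares are themselves hidden constraints of the children. Uncovering the $j$th constraint of the root takes on the order of $j$ samples, while violating it leads to failure with probability at least of order $j^{-b}$.

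### 4.2. Comparing the Exponents

Let $b_{\rm pre}$ be the supremum of the $b$ for which prespecified methods attain worst-case expected risk $O(M^{-b})$. Define $b_{\rm all}$ likewise for all black-box methods. Let $\hat\beta(q,n)$ be the root in $(0,1)$ of $qn^b\,\Gamma(1-b)=1$.

**Corollary 5.** *If $T=1$ and $n\ge3$, then*

$$\beta(q,n)\le b_{\rm pre}\le\beta(q,n-2),\qquad b_{\rm pre}\le b_{\rm all}\le\hat\beta(q,n-2)\le\beta(0.88q,\,n-2).$$

*If $p_t=q/T$ for all $t$ and $nT\ge6$, then*

$$\beta(q,nT)\le b_{\rm pre}\le b_{\rm all}\le\beta(0.44q,\ nT/2-2).$$

Table 1: Bounds on the exponent for a constant waiting time, rounded to three decimals.

| $q$ | $n$ | Algorithm 1 | Limit for prespecified methods | Limit for all methods |
|---|---|---|---|---|
| 0.01 | 5 | 0.954 | 0.971 | 0.971 |
| 0.1 | 10 | 0.601 | 0.630 | 0.653 |
| 0.5 | 20 | 0.169 | 0.174 | 0.190 |

For $T=1$ and fixed $q$, the best exponent is asymptotic to $\log(1/q)/\log n$ as $n\to\infty$. For fixed $n\ge3$ and $q\to0$, its distance from one lies between $(1-o(1))(n-2)q$ and $nq$. Even rare recurrences therefore cost a power of $M$.

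## 5. Conclusion

Under convexity and the existence of a policy that never fails, constraint sampling can handle an unbounded number of disruptions with full recourse, provided the probability of a further disruption is bounded below one. A stratified tree of polynomial size suffices. For a constant waiting time and $n\ge3$, equation (5) gives the best worst-case black-box exponent, up to two state dimensions and a factor of $0.88$ in $q$.

We have not closed those two gaps, and our bounds are further apart for general waiting times. The hard models use very fine numerical scales, so better rates may be possible under conditioning assumptions. Proposition 3 compares cost with the frontier at a risk level polynomially smaller than the one we guarantee, and a closer comparison remains open.

## References

Calafiore, G., M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Math. Programming* **102** 25–46.

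Campi, M. C., S. Garatti. 2008. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* **19** 1211–1230.

Duffield, N., C. Lund, M. Thorup. 2007. Priority sampling for estimation of arbitrary subset sums. *J. ACM* **54**(6), Article 32.

Garatti, S., A. Falsone, L. Manieri, A. Carè, M. C. Campi, M. Prandini. 2026. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.

Gravin, N., E. Sun, Z. G. Tang. 2023. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *Proc. IEEE Sympos. Foundations of Computer Science*.

Grill, J.-B., O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. 2019. Planning in entropy-regularized Markov decision processes and games. *Adv. Neural Inform. Processing Systems* **32**.

Kearns, M., Y. Mansour, A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** 193–208.

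Last, G., M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Liu, R. P. 2020. On feasibility of sample average approximation solutions. arXiv:1904.00137.

Luby, M., A. Sinclair, D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Inform. Processing Lett.* **47** 173–180.

Maggioni, F., M. Bertocchi, F. Dabbene, R. Tempo. 2016. Sampling methods for multistage robust convex optimization problems. arXiv:1611.00980.

Maggioni, F., F. Dabbene, G. Ch. Pflug. 2025. Sampling methods for multi-stage robust optimization problems. *Ann. Oper. Res.*

Moran, S., M. Snir, U. Manber. 1985. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* **32** 938–949.

Rengarajan, T., N. Dimitrov, D. P. Morton. 2013. Convex approximations of a probabilistic bicriteria model with disruptions. *INFORMS J. Comput.* **25** 147–160.

Rhee, C.-H., P. W. Glynn. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63** 1026–1043.

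Schildbach, G., L. Fagiano, M. Morari. 2013. Randomized solutions to convex programs with multiple chance constraints. *SIAM J. Optim.* **23** 2479–2501.

Şen, B., Y. Hu, D. Kuhn. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir, A. 1979. How to share a secret. *Comm. ACM* **22** 612–613.

Shapiro, A., A. Nemirovski. 2005. On complexity of stochastic programming problems. *Continuous Optimization*. Springer, New York, 111–146.

Vayanos, P., D. Kuhn, B. Rustem. 2012. A constraint sampling approach for multi-stage robust optimization. *Automatica* **48** 459–471.

---

# Supplement

## Proofs of Technical Lemmas

The first lemma adapts the support-constraint count of Calafiore and Campi, and of Rengarajan et al., to Algorithm 1.

Fix a history, a budget $M\ge1$, a tree, and a state whose set $X$ of available plans is nonempty. Let $(\theta,x^*)$ be the result of Steps 2 and 3. Let $(\theta^c,x^c)$ be the result when the child $c$ of the root is deleted along with its subtree. Then $\theta^c\le\theta$. Call $c$ *decisive* if $x^c_{t(c)}\notin K_c(\theta^c)$.

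**Lemma 6.** *At most $n_t$ children of period $t$ are decisive.*

*Proof.* Define a convex function $g_c$ as follows. It is $+\infty$ outside $K_c(\theta)$. On $K_c(\theta)$, it is the distance to $K_c^-(\theta)$ if $\theta>1/M$, and zero otherwise. Let $G(x)=\max_cg_c(x_{t(c)})$, and let $G^c$ be the same maximum without $c$. An empty maximum is zero.

Write $x\prec x^*$ if $(h(x),\|x\|_2)$ is lexicographically smaller than $(h(x^*),\|x^*\|_2)$, taking $h=0$ after the first stage. The set of such $x$ is convex. With $\rho=G(x^*)$, Step 3 gives

$$G(x)\ge\rho\ \text{ for all }x\in X,\qquad\text{and no }x\in X\text{ with }G(x)=\rho\text{ has }x\prec x^*. \tag{6}$$

Every decisive child satisfies

$$G^c(x^c)\le\rho,\qquad\text{and equality implies }x^c\prec x^*. \tag{7}$$

To see this, first suppose $\theta^c<\theta$. Then $G^c(x^c)=0$. Also $\rho>0$, since otherwise a threshold below $\theta$ would be feasible. Next suppose $\theta^c=\theta$. Then $x^c$ is the unique lexicographic minimizer of $(G^c,h,\|\cdot\|_2)$. It differs from $x^*$ because $c$ is decisive, and $G^c(x^*)\le\rho$. This proves (7).

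Now suppose that $n_t+1$ children of period $t$ are decisive. Let $z^\circ$ be the period-$t$ state chosen at this history by the policy of Assumption 2. Then $g_c(z^\circ)=0$ for every child of period $t$.

The $n_t+2$ points $x^c_t$ and $z^\circ$ are affinely dependent. Hence there are disjoint sets $I\ne\emptyset$ and $J$ of these children with

$$\sum_{c\in I}\lambda_cx^c_t=\sum_{c\in J}\lambda_cx^c_t+\lambda_\circ z^\circ .$$

Both sides are convex combinations, every $\lambda_c$ is positive, and $\lambda_\circ\ge0$. Put $\bar x=\sum_{c\in I}\lambda_cx^c\in X$ and $\rho_I=\sum_{c\in I}\lambda_cG^c(x^c)$, and define $\rho_J$ likewise.

For a child $c\notin I$, convexity gives $g_c(\bar x_{t(c)})\le\rho_I$. For $c\in I$, the right-hand representation gives $g_c(\bar x_t)\le\rho_J$. By (6) and (7),

$$\rho\le G(\bar x)\le\max(\rho_I,\rho_J)\le\rho .$$

If $\rho_I=\rho$, then (7) gives $\bar x\prec x^*$, which contradicts (6). Otherwise $\rho_J=\rho>0$, which forces $\lambda_\circ=0$. Exchanging $I$ and $J$ then gives the same contradiction. $\square$

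The second lemma is a known type of order-hiding statement; see Gravin et al. (2023). We include a short proof.

**Lemma 7.** *For every positive integer $m$ and every $\delta>0$, there are an integer $L$ and a random strictly increasing map $\pi:\{1,\dots,m\}\to\{1,\dots,L\}$ with the following property. For every subset $A$, the distributions of $\pi(A)$ and $\pi(\{1,\dots,|A|\})$ are within $\delta$ in total variation.*

*Proof.* Consider a finite zero-sum game. The minimizer chooses $\pi$. The maximizer chooses, for each $A$, a function $e_A$ from the $|A|$-subsets of $\{1,\dots,L\}$ to $\{0,1\}$. The payoff is

$$\sum_A\big[e_A(\pi(A))-e_A(\pi(\{1,\dots,|A|\}))\big].$$

A mixed strategy of the maximizer averages to $[0,1]$-valued functions $e_A$. Divide their range into intervals of length $2^{-m}\delta$, and treat these as colors.

By the finite Ramsey theorem, for $L$ large enough in terms of $m$ and $\delta$, there is an $m$-element set on whose $|A|$-subsets each $e_A$ has a single color. Taking this set as the range of $\pi$ gives payoff at most $\delta$. By the minimax theorem, some random $\pi$ has expected payoff at most $\delta$ against every choice of the functions. The largest such payoff is the sum of the total variation distances. $\square$

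## Proof of Theorem 1

*(i)* A policy that is feasible at every history gives a feasible solution of $\mathcal{RP}(\mathcal T_M(s_0))$. Thus $\theta=1/M$ at the first stage, and Step 3 solves that program.

*(ii)* We show by induction on $d$ that $\mathcal T_M$ has on average at most $M$ nodes of depth at most $d$, for every $M\ge1$. The case $d=0$ is clear.

A child with ratio $r>1/M$ is the root of a tree with budget $rM$. By (2), the expected sum of $rM$ over all ratios of period $t$ is $\alpha_tM$. The ratios $r\le1/M$ contribute $\alpha_tM$ to this sum if $a_tM\le1$, and $n_t(a_tM)^b$ otherwise. Both values are at least $\alpha_t$. The expected count to depth $d+1$ is therefore at most

$$1+\sum_t(\alpha_tM-\alpha_t)=M.$$

Monotone convergence gives the first claim.

Since $a_t\le1$, condition (3) gives $\sum_tp_t(s)a_t\le1-b$. The expected budgets of successive stages thus sum to at most $M/b$.

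*(iii)* For a full weighted tree, let $\Phi(y)\in[0,1]$ be the infimum of those $\theta>0$ for which the nodes of weight greater than $\theta$ can be given feasible plans from state $y$. Regard each tree drawn by the algorithm as a truncation of a full tree. At a stage with state $y$ and budget $M$, put

$$\Theta=\max\{\Phi(y),1/M\}.$$

If the algorithm stops at this stage, then $\Theta\ge1$. Otherwise $\Theta$ equals the threshold $\theta$ of Step 2.

Condition on the history, state and budget of a stage at which the algorithm does not stop. Mark each child $c$ with its history and its own weighted tree, rescaled to have root weight one. Let $\Phi_c$ be the function of that tree. Then

$$K_c(\theta)=\{z:r_c\Phi_c(z)\le\theta\}.$$

The marked children with $r_c>1/M$ form a finite Poisson process $\Pi$. The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that, for a Poisson process with intensity $\Lambda$ and a measurable $H\ge0$,

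$$\mathbb E\sum_{c\in\Pi}H(c,\Pi\setminus\{c\})=\int\mathbb E H(c,\Pi)\,\Lambda(dc).$$

Let $H(c,\Pi\setminus\{c\})$ equal $(\theta^c)^b$ if $c$ is a decisive child of period $t$, and zero otherwise. By Lemma 6 and $\theta^c\le\theta$, the left side is at most $n_t\mathbb E\theta^b$.

On the right side, let $\Phi'$ be the function of an independent weighted tree whose root history is drawn from $P_t(s,\cdot)$. An added child with this mark is decisive exactly when $r\Phi'(x_t)>\theta$. Such ratios exceed $1/M$, and by (2) they have total intensity

$$\frac{1-b}{b}\,n_t\Big[\Big(\frac{a_t\Phi'(x_t)}{\theta}\Big)^b-1\Big]_+ .$$

It follows that

$$\mathbb E\big[(a_t\Phi'(x_t))^b-\theta^b\big]_+\le\frac{b}{1-b}\,\mathbb E\theta^b,$$

and hence

$$\mathbb E\max\{a_t\Phi'(x_t),\theta\}^b\le\frac{\mathbb E\theta^b}{1-b}. \tag{8}$$

Given that the next actual disruption comes after $t$ periods, its history and its fresh tree are distributed like this mark. The next value of $\Theta$ is then

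$$\Theta'=\max\Big\{\Phi'(x_t),\frac1{a_tM}\Big\}\le\frac{\max\{a_t\Phi'(x_t),\theta\}}{a_t}.$$

Set $\Theta'=0$ if there is no further disruption. By (8) and (3),

$$\mathbb E(\Theta')^b\le\frac{\sum_tp_t(s)a_t^{-b}}{1-b}\,\mathbb E\Theta^b\le\mathbb E\Theta^b .$$

Let $\Theta_j$ be the value after $j$ disruptions, held constant once the algorithm stops or the disruptions end. We have shown that $\mathbb E\Theta_j^b$ is nonincreasing, and $\Theta_0$ is the reciprocal of the initial budget $M$. The probability of stopping within $j$ disruptions is therefore at most $\mathbb P(\Theta_j\ge1)\le M^{-b}$. Let $j\to\infty$. $\square$

## Proof of Corollary 2

By Hölder's inequality,

$$\Psi(b)=\min_\alpha\sum_tp_t(n_t/\alpha_t)^b,$$

and the minimum is attained at $\alpha_t\propto(p_tn_t^b)^{1/(1+b)}$. Since $n_t/\alpha_t\ge1$, the continuous function $\Psi$ is nondecreasing. Also $\Psi(0)=q<1$ and $\Psi(1)=V\ge q>0$. Thus $b^*$ exists and is unique, and Theorem 1 applies.

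Taking $\alpha_t\propto(p_tn_t)^{1/2}$ and using Jensen's inequality gives $\Psi(b)\le q(V/q)^b\le V$. This proves the two lower bounds on $b^*$. For $T=1$ we have $\Psi(b)=qn^b$. $\square$

## Proof of Proposition 3

Write $b=b^*$. By averaging over its randomization, we may assume that the given policy is deterministic.

For a sequence $S$ of waiting times, let $p_S$ be the product of their probabilities. Let $\epsilon_S$ be the probability, given $S$, that the policy first fails at the last of these disruptions. Then $\epsilon'=\sum_Sp_S\epsilon_S$.

By (2), the expected sum of $r^{1+b}$ over the ratios of period $t$ is $(1-b)\alpha_t^{1+b}n_t^{-b}$. Under the allocation of Corollary 2, this equals $p_t$. So the expected sum of the $(1+b)$th powers of the weights of nodes with waiting times $S$ is $p_S$. On average, at most $M^{1+b}p_S$ of these nodes lie in $\mathcal T_M$.

Weights are independent of magnitudes. The policy therefore fails somewhere on $\mathcal T_M$ with probability at most $M^{1+b}\epsilon'$. Otherwise it supplies a feasible solution of cost at most $z$. $\square$

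## Proof of Theorem 4

In this proof, vector norms are maximum norms unless marked otherwise.

**Step 1. Constants.** Choose a finite set $F\subset\mathbb R^n$ of vectors with $\|f\|_1\le1$, any $n$ of which are linearly independent. Take $F$ so large that the hypothesis of the theorem still holds with $\tau'=\tau(1-n/|F|)$ in place of $\tau$.

Choose $n\times(\kappa+2)$ matrices $G_1,\dots,G_T$ with $\|G_t\zeta\|\le\|\zeta\|$ and the following two properties.

- **(G1)** Any $k$ of the matrices stack to an invertible matrix.
- **(G2)** In any matrix with at most $\kappa$ rows of the form $f^\top G_t$, $f\in F$, the first two columns are linear combinations of the last $\kappa$.

Generic matrices have both properties. For (G2), select for each $t$ a basis among the vectors $f$ paired with $t$. The corresponding rows span all the rows. Their last $\kappa$ entries can be prescribed freely, so they are generically independent. The last $\kappa$ columns then have the rank of the whole matrix.

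If $\zeta\ne0$, at most $k-1$ periods have $G_t\zeta=0$. In every other period, fewer than $n$ vectors of $F$ are orthogonal to $G_t\zeta$. By compactness of the unit sphere, there is $c_0\in(0,1]$ such that

$$\sum_tp_t\,\frac{\big|\{f\in F:|f^\top G_t\zeta|\ge c_0\|\zeta\|\}\big|}{|F|}\ge\tau'\qquad\text{for all }\zeta. \tag{9}$$

Put $N=\lceil8M\rceil$ and $D=8\kappa(N+1)$. Let $\delta\in(0,1)$. Below, $o(1)$ refers to $\delta\to0$ with all the preceding quantities fixed.

Each node other than the root will have an independent sequence of *reaches*:

$$Y_i=\kappa i/U\quad\text{in case (a)},\qquad\qquad Y_i=\kappa/U_i\quad\text{in case (b)}.$$

Here $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$.

Split $[1,\infty)$ into finitely many left-closed intervals, called *cells*. Do this so that each of $1,\dots,D$ is a left endpoint, and each cell contains $\kappa/U$ with probability at most $\delta$. Lemma 7 gives a random increasing map $\pi$ from cells to *positions* $1,\dots,L$. We write $\pi(Y)$ for the position of the cell containing $Y$. For an integer $j\le D$, we have $\pi(Y)\ge\pi(j)$ exactly when $Y\ge j$.

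**Step 2. The model.** A *message* is either blank, meaning all of $\mathbb R^n$, or a slab

$$\{y:|f^\top y-g|\le\eta\},\qquad \|f\|_1\le1,\quad |g|\le2,\quad 0<\eta\le1.$$

A state $y$ *breaks* this slab if $|f^\top y-g|>2\eta$.

Every node holds $D$ messages from a finite alphabet that depends only on its depth. The root alphabet consists of the blank and the two slabs $\{|y_1-\chi|\le1/4\}$, where $\chi=\pm1$. Message $D/2$ of the root is one of these slabs, and its other messages are blank. The two values of $\chi$ give two models. At the root, $y$ is a variable of the plan.

Consider a depth with alphabet $\Sigma$, and let $\underline\eta$ be the least width $\eta$ of its slabs. Number the letters $0,\dots,|\Sigma|-1$, with $0$ the blank. Define scales for $i=1,\dots,L$ by

$$R_1=\tfrac12,\qquad\sigma_i=\frac{\delta2^{-i}R_i}{|\Sigma|},\qquad\eta_i=\frac{c_0\,\underline\eta\,\sigma_i^2}{200},\qquad R_{i+1}=\frac{\eta_i}{4}.$$

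For a word $w\in\Sigma^L$, let $u_i(w)=\sum_{l\le i}\sigma_lw_l$ and $u(w)=u_L(w)\in[0,1]$.

A node $v$ at this depth draws its own independent copy of $\pi$. It forms the word $w$ that has message $j$ in position $\pi(j)$, for $j=1,\dots,D$, and blanks elsewhere. It also draws independent *masks* $\mu_i$, uniform on $[-R_i,R_i]^\kappa$. Put

$$\zeta^i=\big(u_i(w),\ u_i(w)^2,\ \mu_1+\dots+\mu_i\big),\qquad\zeta^*=\zeta^L .$$

With $\zeta^0=0$, the increments satisfy $\|\zeta^i-\zeta^{i-1}\|\le R_i$, and $\sum_{l>i}R_l\le\eta_i/2\le\sigma_i/2$. Consequently

$$\|\zeta^i\|\le1,\qquad\|\zeta^*-\zeta^i\|\le\eta_i/2,\qquad|u(w')-u(w)|\ge\sigma_i/2\ \text{ if }w'_i\ne w_i. \tag{10}$$

The last inequality follows by considering the first position at which the words differ.

A child of $v$ in period $t$ draws its reaches and, independently, a uniform $f\in F$. Its $i$th message, for $i\le D$, is

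$$\{y:|f^\top y-g|\le\eta_l\},\qquad l=\pi(Y_i), \tag{11}$$

where $g$ is a multiple of $\eta_l$ nearest to $f^\top G_t\zeta^l$. These slabs and the blank form a finite alphabet for the next depth. The history of a node records all random quantities drawn at it and at its ancestors.

It remains to define the constraints. Let $Q$ be the convex hull of the points $(y,u(w'),u(w')^2)$, where $w'\in\Sigma^L$ and $y\in[-1,1]^n$ lies in every letter of $w'$. This polytope depends only on the depth. A plan at $v$ includes a vector $\zeta\in[-1,1]^{\kappa+2}$ and must satisfy

$$(y,\zeta_1,\zeta_2)\in Q,\qquad x_t=G_t\zeta\ \text{ for all }t,\qquad y\text{ lies in the first }\kappa\text{ messages of }v.$$

The simulator thus reveals at most the first $\kappa$ messages of each node. By (10), the state $G_t\zeta^*$ lies in every slab (11). Choosing $y_1=\chi$ at the root and $\zeta=\zeta^*$ at every node never fails, so Assumptions 1 and 2 hold.

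**Step 3. The risk of breaking a message.** Suppose $y$ breaks message $j$ of $v$, and let $\zeta$ belong to a feasible plan. Put $l=\pi(j)$.

Write $(y,\zeta_1,\zeta_2)$ as a convex combination of the points that define $Q$. Since $|f^\top y'-g|\le3$ on the cube, the words $w'$ with $w'_l\ne w_l$ carry total weight at least $\underline\eta/3$.

The average of $(u(w')-u(w))^2$ under this combination equals

$$(\zeta_2-\zeta_2^*)-2u(w)(\zeta_1-\zeta_1^*),$$

which is at most $3\|\zeta-\zeta^*\|$. By (10),

$$c_0\|\zeta-\zeta^*\|\ge\frac{c_0\,\underline\eta\,\sigma_l^2}{36}>3\eta_l .$$

By (9), with probability at least $\tau'$ there is a next disruption with $|f^\top G_t(\zeta-\zeta^*)|>3\eta_l$. The state $G_t\zeta$ then breaks every message $i$ of that child with $Y_i\ge j$, because such a slab contains $G_t\zeta^*$ and has width at most $\eta_l$.

Let $\varphi(j)$ be the infimum of the failure probability over all nodes, all states that break message $j$, and all subsequent policies. Let $j'=\min\{i:Y_i\ge j\}$. Reaches are independent of $(t,f)$, so

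$$\varphi(1)=1,\qquad\varphi(j)\ge\tau'\,\mathbb E\big[\varphi(j');\ j'\le D\big]. \tag{12}$$

As $j\to\infty$, the ratio $\kappa j'/j$ converges in distribution. The limit is uniform on $(0,1)$ in case (a) and standard exponential in case (b). By Fatou's lemma, $\liminf\mathbb E(j/j')^b$ is at least $\kappa^b/(1-b)$ in case (a) and at least $\kappa^b\Gamma(1-b)$ in case (b). The hypothesis therefore gives $j_0$, independent of $D$ and $\delta$, with

$$\tau'\,\mathbb E(j')^{-b}\ge j^{-b}\qquad\text{for }j\ge j_0 .$$

For $j<j_0$, the event $j'=1$ in (12) gives $\varphi(j)\ge c_1:=\tau'/j_0$.

Put $\varphi_0(j)=c_1(j^{-b}-D^{-b})$. Then $\varphi_0(j)\le\varphi(j)$ for $j<j_0$. For $j\ge j_0$ we have

$$\varphi_0(j)\le\tau'\,\mathbb E\varphi_0(j')\le\tau'\,\mathbb E\big[\varphi_0(j');\ j'\le D\big].$$

Comparing with (12), the number $\Delta=\max_{j\le D}[\varphi_0(j)-\varphi(j)]_+$ satisfies $\Delta\le\tau'\Delta$. So $\Delta=0$, and

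$$\varphi(D/2)\ge c_1(2^b-1)D^{-b}. \tag{13}$$

This bounds $R(x)$ from below whenever the first plan has $\chi y_1\le0$.

**Step 4. What a fixed tree reveals.** Fix a finite tree $\mathcal T$ of requests, and condition on all reaches.

Assign an integer $I_v\in[\kappa,D]$ to each node. The *open* reaches at $v$ are the $Y_i^c$ for which $c$ is a child of $v$ and $i\le I_c$. We also call the corresponding messages open. The assignment is *admissible* if, whenever $I_v<D$, at most $\kappa$ children of $v$ have an open reach of $I_v+1$ or more.

The *pattern* consists of the numbers $I_v$ and, at each $v$, the relative order of the cells containing $1,\dots,I_v$ and the open reaches, including ties.

*Claim. For an admissible assignment, the distribution of the answers on $\mathcal T$ is within $O(|\mathcal T|\delta)$ in total variation of one that depends only on the pattern and on the first $I_o$ messages of the root.*

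We prove this for the subtree of each node $v$, uniformly over its list of messages, by induction from the leaves.

The answer at $v$ depends only on its first $\kappa\le I_v$ messages. Given the children's lists, their subtrees are independent. By induction, the answers in these subtrees can be simulated, within the stated error, from the children's open messages. It remains to simulate those messages within $O(\delta)$.

If $I_v<D$, replace the messages of $v$ after the $I_v$th by blanks. This changes the increment $\zeta^i-\zeta^{i-1}$ only for $i\ge\pi(I_v+1)$, only in its first two coordinates, and by at most $2|\Sigma|\sigma_i$.

At most $\kappa$ children have open messages that depend on these increments. Condition on $\pi$ and on the children's vectors $f$. By (G2), the change in each increment can be canceled for all these children at once by translating $\mu_i$ by $O(|\Sigma|\sigma_i)$. The implied constant depends only on $F$ and the $G_t$.

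This translation changes the distribution of $\mu_i$ by $O(|\Sigma|\sigma_i/R_i)=O(\delta2^{-i})$ in total variation. Blanking the messages thus changes the joint distribution of the open messages by $O(\delta)$.

After the blanking, the open messages depend on $\pi$ only through its values on the set $A$ of cells that appear in the pattern at $v$. By Lemma 7, we may replace $\pi(A)$ by the positions of the first $|A|$ cells, at a further cost of $\delta$. The result depends only on the pattern and on the first $I_v$ messages of $v$. This proves the claim.

Now truncate the method after $N$ requests, letting it return an arbitrary first plan if it has not finished. Pad it with dummy requests if it stops earlier. By Markov's inequality, this changes its output with probability at most $1/8$.

Draw $\chi$ uniformly, and attach the random quantities in advance to all nodes that could be requested. In Steps 5 and 6 we define admissible assignments, as functions of the tree and the reaches, for which the final tree satisfies

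$$\mathbb E I_o\le\kappa(N+1)+o(1). \tag{14}$$

**Step 5. Prespecified methods.** In case (a), let $U^c$ be the uniform variable of node $c$. Working up from the leaves, let $Z_v$ be the larger of $\kappa$ and the $(\kappa+1)$th largest of the numbers $\kappa Z_c/U^c$ over the children of $v$. Take $Z_v=\kappa$ if there are at most $\kappa$ children. The assignment $I_v=\min\{D,\lfloor Z_v\rfloor\}$ is admissible.

Suppose $v$ has more than $\kappa$ children. Let $B$ be the $(\kappa+1)$th largest of their numbers, and let $B_c$ be the $\kappa$th largest when $c$ is omitted. Almost surely,

$$\kappa B=\sum_cB_c\,\mathbb I(\kappa Z_c/U^c>B_c).$$

The variable $U^c$ is independent of $(Z_c,B_c)$, so the term for $c$ has mean at most $\kappa\,\mathbb EZ_c$. Hence

$$\mathbb EZ_v\le\kappa+\sum_c\mathbb EZ_c,$$

and so $\mathbb EZ_o\le\kappa|\mathcal T|$. The tree of a prespecified method is independent of the reaches, which gives (14).

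**Step 6. Adaptive methods.** In case (b), work up from the leaves again. Let $Z_v$ be the $(\kappa+1)$th largest open reach at $v$, or $\kappa$ if there are at most $\kappa$ open reaches. The assignment $I_v=\min\{D,\lfloor Z_v\rfloor\}$ is admissible.

Let $J_v=\sum_cI_c$ be the number of open reaches at $v$, and put

$$W(\mathcal T)=\sum_{v\in\mathcal T}\big(\min\{D,Z_v\}-\kappa-J_v\big).$$

This is zero for the root alone. By telescoping, $W(\mathcal T)\ge I_o-\kappa|\mathcal T|$.

Let $\mathcal O(\mathcal T)$ record, at every node, which reaches are open, their relative order, and the values of all but the $\kappa$ largest. If $\mathcal T'$ is obtained by adding a fixed leaf to a fixed tree $\mathcal T$, we claim that

$$\mathbb E\big[W(\mathcal T')-W(\mathcal T)\mid\mathcal O(\mathcal T)\big]\le0. \tag{15}$$

The new leaf contributes zero. Fix an old node $v$, and condition also on all reaches other than those of the children of $v$. This determines which reaches at $v$ are open in each of the two trees. The records at the ancestors of $v$ depend on these reaches only through $I_v$, which the record at $v$ determines.

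We are left with independent copies of $\kappa/U$. For those open in $\mathcal T$, we know their order and all but the $\kappa$ largest values. The concealed values are distributed as the order statistics of independent copies of $Z_v/U$.

Open one more reach. If fewer than $\kappa$ were open, $Z_v$ does not change. Otherwise, its new value exceeds $z\ge Z_v$ exactly when the new reach and all $\kappa$ concealed ones exceed $z$. The expected increase is therefore

$$\int_{Z_v}^\infty\frac{\kappa}{z}\Big(\frac{Z_v}{z}\Big)^\kappa dz=1 .$$

The record at $v$ after this opening determines the record before it, so the calculation can be iterated. The expected increase of $Z_v$ is at most the increase of $J_v$. This proves (15).

Now fix a sequence of requests whose last request takes $\mathcal T$ to $\mathcal T'$. Let $\psi$ be the probability, given the reaches, that the method begins with this sequence. It is the conditional mean of a $[0,1]$-valued function of the answers on $\mathcal T$. By Step 4, it is within $o(1)$ of a $[0,1]$-valued function of the pattern.

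Except with probability $o(1)$, no open reach shares a cell with another open reach or with one of $1,\dots,D$. In that event, $\mathcal O(\mathcal T)$ determines the pattern, because the concealed reaches exceed $Z_v\ge I_v$. Thus $\psi$ is within $o(1)$ in mean of a nonnegative $\mathcal O(\mathcal T)$-measurable function.

Since $W$ is bounded independently of $\delta$, (15) gives

$$\mathbb E\big[\psi\,(W(\mathcal T')-W(\mathcal T))\big]\le o(1).$$

The number of request sequences of length at most $N$ is finite and does not depend on $\delta$. Summing over them shows that the final tree has $\mathbb EW\le o(1)$. This gives (14).

**Step 7. Conclusion.** By (14) and Markov's inequality, $I_o<D/2$ with probability at least $3/4-o(1)$. In that event the first $I_o$ messages of the root are blank.

Fix a complete request sequence and reaches for which $I_o<D/2$. By Step 4, the probability that the method follows this sequence and returns $y_1>0$ is the same, up to $o(1)$, for both values of $\chi$. The same holds for $y_1\le0$. Summing over the sequences, the truncated method has $\chi y_1\le0$ with probability at least $3/8-o(1)$.

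For small $\delta$, the original method therefore has $\chi y_1\le0$ with probability at least $1/5$. By (13), for one of the two values of $\chi$,

$$\mathbb ER(x)\ge\tfrac15\,c_1(2^b-1)D^{-b}.$$

Since $D\le80\kappa M$, this proves both parts. $\square$

## Proof of Corollary 5

For $T=1$, Corollary 2 gives the lower bound on $b_{\rm pre}$. Theorem 4 with $k=1$ gives $b_{\rm pre}\le\beta(q,n-2)$ and $b_{\rm all}\le\hat\beta(q,n-2)$.

We have $\Gamma(1-b)=\Gamma(2-b)/(1-b)$, and $\Gamma>0.88$ on $[1,2]$. It follows that $\hat\beta(q,\kappa)\le\beta(0.88q,\kappa)$ for every $\kappa\ge1$.

For $p_t=q/T$, equation (4) gives $\Psi(b)=q(nT)^b$, so $b^*=\beta(q,nT)$. For the upper bound, apply Theorem 4(b) with $k=\lceil T/2\rceil$. Then $\tau\ge q/2$ and $\kappa\ge nT/2-2\ge1$, and $\beta$ is decreasing in both arguments. $\square$
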